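\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\xvec}{{\bf x}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\fvec}{{\bf f}}
\newcommand{\gvec}{{\bf g}}
\newcommand{\pvec}{{\bf p}}
\newcommand{\qvec}{{\bf q}}
\newcommand{\wvec}{{\bf w}}
\newcommand{\onevec}{{\bf 1}}

\begin{document}

\title{On Decoding a Boolean Threshold Autoencoder\\ without Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We revisit the problem of recovering $n$ binary vectors of dimension $D$
from codes of length $d$ by a layered network of Boolean threshold functions.
For $d=\lceil \log n\rceil$, Akutsu and Melkman showed that constant depth and
width $\max(\lceil n/B\rceil+B,BD)$ suffice for every integer $1<B\leq n$,
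and hence that $O(\sqrt{Dn})$ nodes suffice when $n>D$.
Their proof relies on threshold circuits for integer division.
We give a short self-contained proof in which the decoder does no arithmetic:
every node is an AND or an OR.
The same construction attains, with no error, the smaller width that they
obtained by allowing errors.
We also give a short self-contained proof of their $\Omega(\sqrt{Dn/d})$
lower bound.

{\bf Keywords:}
Autoencoders, threshold circuits, table lookup, width and depth.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An autoencoder is a neural network that is meant to reproduce its input after
passing it through a narrow layer.
The part before this layer is the \emph{encoder}, and the part after it is the
\emph{decoder}.
Melkman et al.~\cite{melkman} asked how large the two parts must be if
all nodes compute Boolean threshold functions and
$n$ given vectors of $\{0,1\}^D$ are to pass unchanged
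through a layer of $d\approx\log n$ nodes.
Their encoder has $O(\sqrt n+D)$ nodes, and their decoder has $O(D\sqrt n)$.
Akutsu and Melkman \cite{am} then proved the following results on the decoder:
\begin{itemize}
\item if $d\leq (D-1)/3$, some sets of vectors require $\Omega(\sqrt{Dn/d})$
nodes \cite[Theorem~4]{am};
\item if $d=\lceil\log n\rceil$ and $n$ is large, constant depth and width
$\max(\lceil n/B\rceil+B,BD)$ suffice for every integer $1<B\leq n$,
which gives $O(\sqrt{Dn})$ nodes when $n>D$
\cite[Theorem~5 and Corollary~6]{am};
\item for $B\geq 3$, the term $BD$ can be lowered to $(B-1)D+1$ at the price
of a small decoding error \cite[Theorems~7 and~9]{am}.
\end{itemize}

The second item is their main theorem.
Its proof stores the vectors in a table with $B$ columns, and locates an entry
from the quotient and remainder of its code on division by $B$.
When $B$ is a power of two these can be read off the code, and this case is
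enough for the order of magnitude $O(\sqrt{Dn})$.
To obtain the stated width for all $B$, the proof calls on the constant-depth
division circuits of Siu et al.~\cite{siu}.
It also takes the codes to be the integers $0,\ldots,n-1$,
which they need not be when $n<2^d$.

In this paper we show that quotients and remainders need not be computed at all.
We round the number of columns \emph{down} to a power of two, and give every
$d$-bit string a place in the table.
There are now too many rows to fit in one layer, but only by a constant factor.
Since a row is looked up by ORs, and an OR can be accumulated a part at a time,
a constant number of further layers absorbs the excess.
This is the whole proof (Section~\ref{sec:perfect}).
It needs no division circuit, no assumption on the set of codes, and no design
of weights.
It also proves the third item with error zero, so that the separate
construction in \cite[Section~5]{am} can be dispensed with
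(Section~\ref{sec:approx}).
The cost is a larger constant for the depth: $35$ in the main theorem,
where \cite{am} uses depth $3$ plus that of the division circuit.
In Section~\ref{sec:lower} we also prove the first item directly,
without the estimate on the number of threshold functions that
\cite{am} takes from \cite{anthony}.

The ingredients are known.
Splitting the input bits into a row and a column is the case $B=2^K$ of
\cite{am}, and is classical in circuit synthesis;
see Dan\v{c}\'{\i}k \cite{dancik} for AND/OR circuits.
Distributing data over successive layers, while the input and a partial output
are carried along, was used by Yun, Sra and Jadbabaie \cite[Section~3.3]{yun}
for ReLU networks, and related devices for threshold networks appear in
\cite{bv,vershynin}.
Our observation is that this step, applied to a plain OR, replaces both the
division circuits and the approximate decoders of \cite{am}.
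The lower bound uses an argument of Chow \cite{chow}, which
Roychowdhury et al.~\cite{rsok} applied to counting threshold circuits.
None of these works is needed to check the proofs below.

\section{Preliminaries}
\label{sec:pre}

We write $[P]$ for $1$ if the statement $P$ holds and for $0$ otherwise.
Logarithms are to base $2$.
A \emph{Boolean threshold function} has the form $[\wvec\cdot\xvec\geq\theta]$,
where $\xvec$ is a binary vector and the weights and threshold are integers.
In a layered \emph{Boolean threshold network} (BTN), layer $0$ holds the input,
and each node of a later layer, called a \emph{unit}, computes a Boolean
threshold function of the preceding layer.
The last layer holds the output, and its index is the \emph{depth}.
The \emph{width} is the largest number of nodes in a layer other than the first
and the last.

A \emph{literal} is a binary variable $x$ or its negation $1-x$.
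The AND and the OR of literals $\ell_1,\ldots,\ell_m$ are the threshold functions
$[\sum_i\ell_i\geq m]$ and $[\sum_i\ell_i\geq 1]$, also when $m=0$.
In particular, one unit can copy a node, or test whether a list of nodes
equals a fixed binary string.

Throughout, $X_n=\{\xvec^0,\ldots,\xvec^{n-1}\}$ is a set of $n\geq 2$ distinct
vectors in $\{0,1\}^D$.

\begin{definition}[\cite{melkman,am}]
A \emph{perfect encoder} for $X_n$ is a mapping
$\fvec:\{0,1\}^D\to\{0,1\}^d$ that is injective on $X_n$.
We call $\fvec(\xvec^i)$ the \emph{code} of $\xvec^i$.
A \emph{perfect decoder} for $\fvec$ is a BTN with $d$ inputs and $D$ outputs
that maps $\fvec(\xvec^i)$ to $\xvec^i$ for every $i$.
\end{definition}

\section{A Lower Bound on the Number of Units}
\label{sec:lower}

In this section we prove \cite[Theorem~4]{am}, with $D$ in place of $D-1$ in
the bound.
The condition $d\leq(D-1)/3$ is the one assumed in the proof given there.
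Some such condition is necessary, since for $d=D$ the identity serves as both
encoder and decoder.

\begin{theorem}
\label{thm:lower}
Let $n\leq 2^d$ and $d\leq (D-1)/3$.
For some $X_n$, every perfect decoder with $d$ inputs has at least
$\sqrt{Dn/(3d)}$ units, whichever perfect encoder is used.
\end{theorem}

\begin{proof}
Suppose that every $X_n$ has a perfect decoder with at most $N$ units, and fix
an encoder and such a decoder for each $X_n$.
Note that $N\geq D\geq 2d+1$.
List the nodes layer by layer, inserting unused constant units before the
outputs so that there are exactly $d+N$ nodes.
Let $\pvec_i\in\{0,1\}^n$ record the values of the $i$-th node on the $n$ codes,
taken in lexicographic order.
The \emph{signature} of the decoder consists of the set of codes and the
inner products $\pvec_h\cdot\pvec_i$ for $d<i\leq d+N$ and $1\leq h\leq i$.

We claim that the signature determines every $\pvec_i$.
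For $i\leq d$ this is clear.
Let $i>d$, and consider two decoders with the same signature and the same
$\pvec_1,\ldots,\pvec_{i-1}$, whose next vectors are $\pvec_i$ and $\pvec'_i$.
Then $\pvec_i-\pvec'_i$ is orthogonal to $\pvec_1,\ldots,\pvec_{i-1}$.
It is also orthogonal to the all-ones vector $\onevec$, because
$\pvec\cdot\onevec=\pvec\cdot\pvec$ for binary $\pvec$.
Hence it is orthogonal to
\[
\qvec=\sum_{h<i}w_h\pvec_h-\left(\theta-\tfrac12\right)\onevec ,
\]
where $w_h$ and $\theta$ are the weights and threshold of node $i$ in the first
decoder.
But $\qvec$ is positive where $\pvec_i$ is $1$ and negative where $\pvec_i$ is
$0$, so every coordinate in which $\pvec_i$ and $\pvec'_i$ differ contributes
a positive term to $(\pvec_i-\pvec'_i)\cdot\qvec$.
Thus $\pvec_i=\pvec'_i$, and the claim follows by induction.

The last $D$ vectors $\pvec_i$ determine $X_n$, so different sets have different
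signatures.
A signature contains $dN+N(N+1)/2\leq N^2$ inner products, each with at most
$n+1\leq 2^{2d}$ possible values.
Therefore
\[
2^{2dN^2}\;\geq\;\binom{2^D}{n}\bigg/\binom{2^d}{n}
\;=\;\prod_{i=0}^{n-1}\frac{2^D-i}{2^d-i}
\;\geq\;2^{(D-d)n}\;\geq\;2^{2Dn/3},
\]
that is, $N^2\geq Dn/(3d)$.
\end{proof}

\section{Decoder with a Prescribed Width $W$}
\label{sec:perfect}

In this section $\fvec$ is any perfect encoder for $X_n$ with
$d=\lceil\log n\rceil$.
Thus $2^d<2n$, and $d\leq D$ because $n\leq 2^D$.
Define $\gvec:\{0,1\}^d\to\{0,1\}^D$ by $\gvec(\fvec(\xvec^i))=\xvec^i$,
with $\gvec={\bf 0}$ on the strings that are not codes.
Given an integer $W\geq\max(2D,4d)$, we construct a BTN of width at most $W$
that computes $\gvec$.
Put $L=\lceil 32Dn/W^2\rceil$.

Let $k$ be the largest integer in $\{0,\ldots,d\}$ with $2^kD\leq W/2$.
Write the input as $\zvec=(u,v)$, where the \emph{row} $u$ has $d-k$ bits and
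the \emph{column} $v$ has $k$ bits.
If $k=d$ there is just one row.
Otherwise $2^kD>W/4$, and the number of rows is $2^{d-k}<8Dn/W\leq LW/4$.
In either case we can partition the rows into sets $R_1,\ldots,R_L$,
possibly empty, of size at most $\lceil W/4\rceil$.

Each of the layers $1,\ldots,L+1$ holds a copy of $\zvec$.
The other units are as follows, where $1\leq t\leq L$, $0\leq j<D$,
$c\in\{0,1\}^k$, and $s^0_{j,c}$ stands for $0$:
\begin{align*}
&\text{layer $t$:}
 & \gamma_r&=[u=r]\qquad (r\in R_t),\\
&\text{layer $t+1$:}
 & s^t_{j,c}&=s^{t-1}_{j,c}\vee\bigvee_{r\in R_t:\ g_j(r,c)=1}\gamma_r,\\
&\text{layer $L+2$:}
 & y_{j,c}&=s^L_{j,c}\wedge[v=c],\\
&\text{layer $L+3$:}
 & y_j&=\bigvee_{c}y_{j,c}.
\end{align*}
Every unit is an AND or an OR of literals of the preceding layer.
On input $(u,v)$, the only $\gamma_r$ equal to $1$ is $\gamma_u$.
Hence $s^L_{j,c}=g_j(u,c)$, and so $y_j=g_j(u,v)$.
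The number of units in any layer is at most
\[
d+\lceil W/4\rceil+2^kD\;<\;W/4+(W/4+1)+W/2\;=\;W+1,
\]
and therefore at most $W$.
We have proved the following.

\begin{proposition}
\label{prop:width}
For every perfect encoder with $d=\lceil\log n\rceil$ and every integer
$W\geq\max(2D,4d)$, there is a perfect decoder of width at most $W$ and depth
$\lceil 32Dn/W^2\rceil+3$.
\end{proposition}

The main theorem \cite[Theorem~5]{am} is a special case.
We use the fact that $n\geq 24d$ whenever $n\geq 256$:
this is clear for $n=256$, and $n>2^{d-1}\geq 24d$ for $d\geq 9$.

\begin{theorem}
\label{thm:main}
Let $n\geq 256$, and let $B$ be an integer with $1<B\leq n$.
Every perfect encoder for $X_n$ with $d=\lceil\log n\rceil$ has a perfect decoder
of depth at most $35$ and width at most $\max(\lceil n/B\rceil+B,BD)$.
\end{theorem}

\begin{proof}
Take $W=\max(\lceil n/B\rceil,BD)\geq 2D$.
Then $W^2\geq (n/B)\cdot BD=Dn\geq 16d^2$, so
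Proposition~\ref{prop:width} applies and gives depth at most $32+3$.
\end{proof}

If $n>D$, we may instead take $W=\lceil 4\sqrt{Dn}\,\rceil\geq 4D\geq 4d$ in
Proposition~\ref{prop:width}.
This gives \cite[Corollary~6]{am}.

\begin{corollary}
\label{cor:size}
If $n>D$, every perfect encoder for $X_n$ with $d=\lceil\log n\rceil$ has a
perfect decoder of depth at most $5$ with $O(\sqrt{Dn})$ nodes.
\end{corollary}

{\bf Remarks:}
\begin{itemize}
\item The proof shows that the term $+B$ in Theorem~\ref{thm:main} can be dropped.
\item As in \cite{am}, the theorem is stated for large $n$.
The same width and a constant depth are also available for $n<256$, by treating
one code per layer (compare the decoder of depth $n+1$ from \cite{melkman}
quoted in \cite{am}).
Carry $\zvec$ and $D$ bits $y_j$, initially $0$.
In layer $i+1$, replace $y_j$ by $y_j\vee[\zvec=\fvec(\xvec^i)]$ if $x^i_j=1$.
This is the threshold function $[d\,y_j-\delta\geq 0]$, where $\delta$, the
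Hamming distance from $\zvec$ to $\fvec(\xvec^i)$, is affine in $\zvec$.
The width is $d+D\leq 2D$ and the depth is $n<256$.
\end{itemize}

\section{Exact in Place of Approximate Decoders}
\label{sec:approx}

For $3\leq B\leq n$ and large $n$, \cite[Theorem~9]{am} provides a
constant-depth decoder of width $\max(\lceil n/B\rceil+B,(B-1)D+1)$
whose output differs from the original vector in at most
$D(\frac{1}{B2^B}+\frac1n)$ bits on average over $X_n$.
The case $B=3$ is \cite[Theorem~7]{am}.
Proposition~\ref{prop:width} reaches this width with no error.

\begin{theorem}
\label{thm:approx}
Let $n\geq 256$, and let $B$ be an integer with $3\leq B\leq n$.
Every perfect encoder for $X_n$ with $d=\lceil\log n\rceil$ has a perfect decoder
of depth at most $51$ and width at most $\max(\lceil n/B\rceil,(B-1)D)$.
\end{theorem}

\begin{proof}
Let $W$ be the stated width.
Then $W\geq 2D$ and $W^2\geq\frac{B-1}{B}Dn\geq\frac23Dn\geq 16d^2$, so
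Proposition~\ref{prop:width} applies and gives depth at most $48+3$.
\end{proof}

More generally, fix $\varepsilon>0$.
As soon as $n\geq 16d/\varepsilon^2$, Proposition~\ref{prop:width} gives a
perfect decoder of width at most $\max(2D,\lceil\varepsilon\sqrt{Dn}\,\rceil)$
and depth at most $\lceil 32/\varepsilon^2\rceil+3$.
Thus, down to $2D$, the width can be lowered by any constant factor while the
depth stays constant and the decoding stays exact.

\section{Concluding Remarks}

All the width and size upper bounds of \cite{am} follow from one AND/OR network,
by three choices of the parameter $W$.
We made no attempt to optimize the depth constants, which are larger than those
of \cite{am}.
The factor $\sqrt d$ between Theorem~\ref{thm:lower} and
Corollary~\ref{cor:size} remains.
It cannot be removed by a better AND/OR decoder: there are only $2^{O(N^2)}$
such networks with $N\geq d$ units, so the count in Section~\ref{sec:lower}
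gives $N=\Omega(\sqrt{Dn})$ for them when $d\leq(D-1)/3$.
A smaller decoder has to use more general threshold units, as in Lupanov's
circuits with $O(\sqrt{2^d/d})$ units for a Boolean function of $d$ variables
\cite{lupanov}.

\end{document}
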